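\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\title{Whole-Sequence Convergence of Block Majorization Minimization with
One-Sided Extrapolation and Application to $\beta$-NMF}
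\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hien, Leplat and Gillis proved that the limit points of block majorization minimization with extrapolation (BMMe) are critical when the objective is multi-convex and the extrapolation steps are square summable. We prove that the whole sequence converges, with finite length, when the extrapolation is one-sided, as it is in their multiplicative updates. We assume regular majorizers and a {\L}ojasiewicz inequality with any exponent. The extrapolation parameters may tend to $1$ or equal $1$, and no restart is used. For general majorizers the safeguard of Hien et al.\ suffices. For Lipschitz gradient majorizers and several Bregman majorizers no safeguard is needed. The upper bound $1$ on the parameters is optimal, even for convex quadratics. For nonnegative matrix factorization with the $\beta$-divergence, $\beta\in[1,2]$, the extrapolated multiplicative updates converge to a single KKT point, with rates, as soon as the extrapolation steps stay below a fixed threshold. We also obtain complexity bounds, and subsequential convergence without multi-convexity or summability.
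\end{abstract}

\section{Introduction}
This paper is concerned with block-structured problems of the form
\begin{equation}\label{eq:prob}
\min_{x_i\in\cX_i} f(x_1,\ldots,x_s).
\end{equation}
Each $\cX_i$ is a nonempty closed convex subset of a Euclidean space $\mathbb E_i$ and lies in an open convex set $\cY_i$. The function $f$ is differentiable on $\cY=\prod_i\cY_i$ and bounded below on $\cX=\prod_i\cX_i$. It is called multi-convex if it is convex in each block.

We study BMMe, the method of Hien, Leplat and Gillis~\cite{HLG}. It updates block $i$ by minimizing a majorizer built at the extrapolated point
\[
\hat x_i^t=x_i^t+v_i^t,\qquad v_i^t=\alpha_i^t\,\cP_i(x_i^t-x_i^{t-1}),
\]
where $\cP_i$ is a given mapping and $\alpha_i^t\ge0$. We call $v^t$ the extrapolation step.

\subsection{Application to $\beta$-NMF}
Given $X\in\R_+^{m\times n}$, a rank $r$ and $\varepsilon>0$, nonnegative matrix factorization with the $\beta$-divergence ($\beta$-NMF) seeks $W\in\R^{m\times r}$ and $H\in\R^{r\times n}$ solving
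\begin{equation}\label{eq:nmf}
\min_{W\ge\varepsilon,\;H\ge\varepsilon} D_\beta(X,WH)=\sum_{i,j}d_\beta\big(X_{ij},(WH)_{ij}\big),
\qquad d_\beta(x,y)=\int_x^y(\tau-x)\tau^{\beta-2}\,d\tau .
\end{equation}
This problem is multi-convex for $\beta\in[1,2]$. With $\cP_i=[\cdot]_+$ and the majorizers of~\cite{FI}, BMMe becomes the multiplicative updates with extrapolation (MUe):
\begin{equation}\label{eq:MUe}
\hat H^t=H^t+\alpha_H^t[H^t-H^{t-1}]_+,\qquad H^{t+1}=\mathrm{MU}(X,W^{t+1},\hat H^t),
\end{equation}
preceded by the symmetric update of $W$. Here MU is the usual multiplicative update, recalled in~\eqref{eq:MU}. In the experiments of~\cite{HLG} with $\beta=3/2$, MUe needs about half as many iterations as MU.

\subsection{Previous works}
The main theorem of~\cite{HLG} assumes that $f$ is multi-convex, that the majorizers satisfy three conditions labelled (C1), (C2) and (C4), and that
\begin{equation}\tag{C3}\label{eq:C3}
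\sum_t\|v^t\|^2<\infty .
\end{equation}
Its conclusion is that all limit points are critical. To enforce~\eqref{eq:C3}, Nesterov's parameters $\alpha^t_{\rm Nes}\in[0,1)$, which tend to $1$, are combined with a safeguard:
\begin{equation}\label{eq:rule}
\alpha_i^t=\min\Big\{\alpha^t_{\rm Nes},\ \frac{c}{t^{q/2}\,\|\cP_i(x_i^t-x_i^{t-1})\|}\Big\},
\end{equation}
with $c>0$ and $q>1$. Convergence of the whole sequence, rates, iteration complexity and nonconvex blocks are left open in~\cite{HLG}.

There are two established routes to whole-sequence convergence of such methods. The first shows that an energy decreases by a fixed multiple of the squared step, and then applies the Kurdyka--{\L}ojasiewicz argument of~\cite{AB}; see~\cite{XY,iPiano,TITAN,BMME}. The decrease is secured by keeping the extrapolation a fixed factor below its critical size, or by restarting. Recent work continues in this way. The method of Takahashi, Tanaka and Ikeda~\cite{TTI} for $\beta=1$ restarts when a ratio of Bregman distances exceeds a constant smaller than $1$. Yang~\cite{Yang} uses Nesterov-type parameters but recomputes every iteration that fails a decrease test. Leplat~\cite{Leplat} proves convergence of the iterates of a joint majorization method without extrapolation. These results do not cover~\eqref{eq:rule}.

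The second route treats $v^t$ as an error in a descent method; see~\cite{HT} for gradient flows and~\cite{Sun,Qiu} for algorithms. It uses only the size of $v^t$. Proposition~\ref{prop:sharp} shows that a bound $\|v^t\|=O(t^{-q/2})$ does not by itself imply convergence when $q\le2$.

\subsection{Contribution and outline of the paper}
In~\cite{HLG}, the mapping $[\cdot]_+$ serves to keep $\hat x^t$ in the domain of $f$. We show that it also makes the iterates converge, and that this extends to other mappings with values in a pointed cone. We assume that $f$ is multi-convex and satisfies a {\L}ojasiewicz inequality, that the majorizers are regular, and that $\alpha_i^t\in[0,1]$. Our main result, Theorem~\ref{thm:main}, states that a bounded BMMe sequence has finite length and converges to a critical point in three cases.
\begin{center}
\begin{tabular}{llll}
\hline
Case & Additional structure & Condition on $v^t$ & In rule~\eqref{eq:rule}\\ \hline
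(i) & none & monotone square-summable bound & any $q>1$\\
(ii) & fixed kernels & none & no safeguard\\
(iii) & strictly copositive block Hessians & a fixed small bound & any $q>0$\\ \hline
\end{tabular}
\end{center}
Case~(i) covers the whole range of $c$ and $q$ proposed in~\cite{HLG}. In Cases~(ii) and~(iii), \eqref{eq:C3} is no longer a hypothesis but a consequence. Case~(iii) comes with rates and contains $\beta$-NMF for $\beta\in[1,2]$. To our knowledge, this is the first proof that the iterates of MUe converge. All three cases fail if $[0,1]$ is replaced by $[0,\bar\alpha]$ with $\bar\alpha>1$.

For arbitrary mappings $\cP_i$, Theorem~\ref{thm:general} removes multi-convexity from the theorem of~\cite{HLG}. For bounded sequences, under a Sard-type condition, it also weakens~\eqref{eq:C3} to $v^t\to0$.

Section~\ref{sec:prel} contains the definitions. Section~\ref{sec:bmme} gives the convergence theorems and complexity bounds, and Section~\ref{sec:nmf} applies them to $\beta$-NMF. Section~\ref{sec:ex} presents two counterexamples, and Section~\ref{sec:concl} lists what remains open.

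\paragraph{Notation.}
We write $[y]_+=\max(0,y)$ entrywise and $\|y\|_M^2=\langle My,y\rangle$. The Bregman divergence of a differentiable function $\xi$ is $\cB_\xi(y,z)=\xi(y)-\xi(z)-\langle\nabla\xi(z),y-z\rangle$. The letter $C$ denotes positive constants that do not depend on the iteration index.

\section{Preliminaries}\label{sec:prel}

\subsection{Majorizers and one-sided mappings}
For $\bar x\in\cX$, let $\bar f_i$ be $f$ as a function of block $i$, with the other blocks fixed at $\bar x$. As in~\cite{HLG}, we are given majorizers $G_i^{(\bar x)}$ such that, for $y,z\in\cY_i$,
\[
G_i^{(\bar x)}(y,z)\ge\bar f_i(y),\qquad G_i^{(\bar x)}(z,z)=\bar f_i(z),\qquad \nabla_1G_i^{(\bar x)}(z,z)=\nabla\bar f_i(z).
\]
We always assume that $G_i^{(\bar x)}(y,z)$ is convex and differentiable in $y$, and jointly continuous in $(\bar x,y,z)$. The continuity is Condition~(C1) of~\cite{HLG}.

\begin{definition}[Regular majorizers]
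The majorizers are \emph{regular} if $\nabla f$ is locally Lipschitz on $\cY$ and each Hessian $M_i(\bar x,y,z)=\nabla_1^2G_i^{(\bar x)}(y,z)$ exists, is positive definite, and is locally Lipschitz on $\cX\times\cY_i\times\cY_i$.
\end{definition}

\begin{definition}[One-sided mapping]\label{def:onesided}
Given regular majorizers, $\cP_i$ is \emph{one-sided} if there is a closed convex cone $\cC_i$ with $\cC_i\cap(-\cC_i)=\{0\}$ and $\cX_i+\cC_i\subseteq\cY_i$ such that
\[
\cP_i(d)\in\cC_i\quad\text{and}\quad\langle M\cP_i(d),\,d-\cP_i(d)\rangle\ge0
\]
for every $d\in\mathbb E_i$ and every value $M$ of $M_i$.
\end{definition}

Here are two examples, provided that $\cX_i+\cC_i\subseteq\cY_i$.

\smallskip\noindent\emph{1. Positive part.} If the majorizer is separable in the entries of the block, then $M_i$ is diagonal and $[\cdot]_+$ is one-sided, with $\cC_i$ the nonnegative orthant. This covers the Lipschitz gradient and Jensen majorizers.

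\smallskip\noindent\emph{2. Projections.} If the values of $M_i$ are multiples of the identity, then the projection onto any pointed closed convex cone is one-sided. An example is the cone of positive semidefinite matrices.

\smallskip
Let $\cP_i$ be one-sided, $y=\cP_i(d)$, and $v=\alpha y$ with $\alpha\in[0,1]$. Then $\langle Mv,d-v\rangle=\alpha\langle My,d-y\rangle+\alpha(1-\alpha)\|y\|_M^2\ge0$, and hence
\begin{equation}\label{eq:pyth}
\|d\|_M^2\ \ge\ \|v\|_M^2+\|d-v\|_M^2 .
\end{equation}
This inequality is linear in $M$, so it also holds when $M$ is an average of values of $M_i$.

\begin{definition}[Fixed kernel]
Block $i$ has a \emph{fixed kernel} if
$G_i^{(\bar x)}(y,z)=\bar f_i(z)+\langle\nabla\bar f_i(z),y-z\rangle+\cB_{\kappa_i}(y,z)$,
where $\kappa_i$ does not depend on $(\bar x,z)$ and one of the following holds:
\begin{itemize}
\item $\kappa_i$ is quadratic;
\item $\cP_i=[\cdot]_+$ and $\kappa_i(y)=\sum_k\kappa_{ik}(y_k)$, with every $\kappa_{ik}''$ nonincreasing.
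\end{itemize}
\end{definition}
Examples are the positive multiples of $\|y\|^2$, $\sum_ky_k\log y_k$ and $-\sum_k\log y_k$.

\subsection{Critical points and the {\L}ojasiewicz property}
For $x\in\cX$, let $\res(x)=\dist(0,\nabla f(x)+N_\cX(x))$, where $N_\cX$ is the normal cone. The point $x$ is \emph{critical} if $\res(x)=0$, and $f(x)$ is then a \emph{critical value}. If $\nabla f$ is continuous, $\res$ is lower semicontinuous. For~\eqref{eq:nmf}, the critical points are the KKT points.

\begin{definition}[{\L}ojasiewicz property]
Problem~\eqref{eq:prob} has the \emph{{\L}ojasiewicz property} if every critical point $x^*$ has an open neighborhood $U$, a constant $C$ and an \emph{exponent} $\theta\in[\frac12,1)$ such that
$|f(x)-f(x^*)|^\theta\le C\res(x)$ for all $x\in U\cap\cX$.
\end{definition}

By \cite[Theorem~3.1]{BDL}, such an inequality holds around each critical point of a subanalytic function that has a closed domain and is continuous on it. In particular, the property holds if $f$ is real analytic on $\cY$ and $\cX$ is semialgebraic. It implies that $f$ is locally constant on the critical set, so that there are at most countably many critical values.

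\section{Block majorization minimization with one-sided extrapolation}\label{sec:bmme}

Algorithm~\ref{alg:bmme} is the method of~\cite{HLG}. We assume that its subproblems have solutions.

\begin{algorithm}[ht]
\caption{BMMe~\cite{HLG}}\label{alg:bmme}
\begin{algorithmic}[1]
\STATE Take $x^{-1},x^0\in\cX$.
\FOR{$t=0,1,\ldots$}
\FOR{$i=1,\ldots,s$}
\STATE Set $v_i^t=\alpha_i^t\cP_i(x_i^t-x_i^{t-1})$ and $\hat x_i^t=x_i^t+v_i^t$, which must lie in $\cY_i$.
\STATE Set $x^{(t,i)}=(x_1^{t+1},\ldots,x_{i-1}^{t+1},x_i^t,\ldots,x_s^t)$ and $G_i^t=G_i^{(x^{(t,i)})}$.
\STATE Take $x_i^{t+1}\in\argmin_{y\in\cX_i}G_i^t(y,\hat x_i^t)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Description of the energy}
Let $f_i^t$ be $\bar f_i$ for $\bar x=x^{(t,i)}$, and let $\cD_i^t$ be the Bregman divergence of $G_i^t(\cdot,\hat x_i^t)$. We use the following quantities.
\begin{itemize}
\item The step is $d^t=x^t-x^{t-1}$, and $\lambda_t=\|d^t\|+\|v^{t-1}\|$.
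\item The energy is $E_t=f(x^t)+K_t$ for $t\ge1$, where $K_{t}=\sum_i\cD_i^{t-1}(x_i^{t-1},x_i^{t})\ge0$.
\item The majorization gap is $\Gamma_t=\sum_i\big(G_i^t(x_i^t,\hat x_i^t)-f_i^t(x_i^t)\big)\ge0$. Since $G_i^t(\cdot,\hat x_i^t)$ and $f_i^t$ agree to first order at $\hat x_i^t$,
\begin{equation}\label{eq:gap}
\Gamma_t=\sum_i\cD_i^t(x_i^t,\hat x_i^t)-B_t,\qquad\text{where } B_t=\sum_i\cB_{f_i^t}(x_i^t,\hat x_i^t).
\end{equation}
If $f$ is multi-convex, then $B_t\ge0$.
\end{itemize}
The optimality condition $\langle\nabla_1G_i^t(x_i^{t+1},\hat x_i^t),x_i^t-x_i^{t+1}\rangle\ge0$ gives
\[
f_i^t(x_i^{t+1})\le G_i^t(x_i^{t+1},\hat x_i^t)\le G_i^t(x_i^t,\hat x_i^t)-\cD_i^t(x_i^t,x_i^{t+1}).
\]
Summing over $i$ yields the basic inequality of~\cite{HLG}, in the form it has before convexity is used:
\begin{equation}\label{eq:basic}
f(x^{t+1})+K_{t+1}\le f(x^t)+\Gamma_t,\qquad\text{that is,}\qquad E_t-E_{t+1}\ge K_t-\Gamma_t .
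\end{equation}

\paragraph{Key observation.}
Up to an error caused by the change of majorizer, \eqref{eq:pyth} and~\eqref{eq:basic} make the energy decrease by a multiple of $\|d^t-v^t\|^2$. This controls only the part of the step that the extrapolation discards. That part can vanish while the iterates move, so there is no sufficient decrease in the usual sense. However, the retained parts $v^t$ lie in a pointed cone and cannot cancel one another. Along a bounded sequence they must be offset by the discarded parts, which therefore control the total length.

\subsection{Convergence of BMMe}
We prove the main theorem in this section. The proofs of the other numbered results are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Let $\{x^t\}$ be a bounded sequence generated by Algorithm~\ref{alg:bmme}. Assume that
\begin{itemize}
\item[\rm(H1)] $f$ is multi-convex and Problem~\eqref{eq:prob} has the {\L}ojasiewicz property;
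\item[\rm(H2)] the majorizers are regular;
\item[\rm(H3)] every $\cP_i$ is one-sided and $\alpha_i^t\in[0,1]$ for all $i$ and $t$.
\end{itemize}
Assume also that one of the following holds.
\begin{itemize}
\item[\rm(i)] \textbf{General majorizers.} $\|v^t\|\le\delta_t$, where $\delta_t$ is nonincreasing and $\sum_t\delta_t^2<\infty$.
\item[\rm(ii)] \textbf{Fixed kernels.} Every block has a fixed kernel.
\item[\rm(iii)] \textbf{Strictly copositive blocks.} $f$ is $C^2$ on $\cY$, $\langle\nabla^2_{ii}f(x)v,v\rangle>0$ for all $i$, $x\in\cY$ and $v\in\cC_i\setminus\{0\}$, and $\limsup_t\|v^t\|<\bar\delta$. The constant $\bar\delta>0$ is given in~\eqref{eq:delta}. It depends only on the problem, the majorizers, the cones and a bound on the iterates.
\end{itemize}
Then $\sum_t\|x^{t+1}-x^t\|<\infty$, the sequence converges to a critical point $x^*$, and $\min_{1\le t\le T}\res(x^t)=o(1/T)$.

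In Case~{\rm(iii)}, moreover, $\|d^t\|=o(t^{-1/2})$, and if $\theta$ is an exponent at $x^*$, then
\begin{equation}\label{eq:rates}
\|x^t-x^*\|=
\begin{cases}
O(\rho^t)\ \text{for some }\rho<1 & \text{if }\theta=1/2,\\
O\big(t^{-(1-\theta)/(2\theta-1)}\big) & \text{if }\theta>1/2.
\end{cases}
\end{equation}
\end{theorem}

Some comments on the hypotheses are in order.
\begin{itemize}
\item The hypotheses of~\cite{HLG} do not imply convergence of a bounded sequence, even together with (H1) and (H2). Section~\ref{sec:ex} shows that neither the bound $\alpha_i^t\le1$ nor the pointedness of the cones can be dropped from (H3).
\item Rule~\eqref{eq:rule} gives $\|v^t\|\le c\sqrt s\,t^{-q/2}$. It meets the condition on $v^t$ in Case~(i) if $q>1$, and that in Case~(iii) if $q>0$.
\item Case~(ii) allows $\alpha_i^t=\alpha^t_{\rm Nes}$ and $\alpha_i^t\equiv1$. The proof that $E_t$ is nonincreasing in this case does not need boundedness. So the iterates are bounded whenever $f$ has bounded level sets on $\cX$.
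\end{itemize}

The proof uses two lemmas. The first collects routine estimates.

\begin{lemma}\label{lem:est}
Let the majorizers be regular. Let $\cK=\prod_i\cK_i\subseteq\cX$ and $\hat\cK=\prod_i\hat\cK_i\subseteq\cY$ be compact convex sets with $\cK\subseteq\hat\cK$, and suppose that $x^t\in\cK$ and $\hat x^t\in\hat\cK$ for all $t$. Choose $\mu,L>0$ such that $\mu I\preceq M_i\preceq LI$ on $\cK\times\hat\cK_i\times\hat\cK_i$ and $\nabla f$ is $L$-Lipschitz on $\hat\cK$.
\begin{itemize}
\item[\rm(a)] We have $\frac\mu2\|d^t\|^2\le K_t\le\frac L2\|d^t\|^2$, $\ \Gamma_t\le L\|v^t\|^2$, and $\res(x^t)\le2L\sqrt s\,\lambda_t$.
\item[\rm(b)] If the {\L}ojasiewicz property holds and $E_t\to E_*$, then there is $p\in(1,2]$ such that $|E_t-E_*|\le C\lambda_t^p$ for all large $t$. If $x^t$ converges to a critical point with exponent $\theta$, one can take $p=1/\theta$.
\end{itemize}
\end{lemma}

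The second lemma replaces the sufficient decrease argument. The energy $e_t$ need not be monotone or of constant sign, and the dissipated quantity $a_t$ controls $\lambda_t$ only through partial sums.

\begin{lemma}\label{lem:length}
Let $\lambda_t\ge0$ be bounded, $a_t\ge0$, $e_t\in\R$ and $p\in(1,2]$. Let $\zeta_t\ge0$ be nonincreasing and summable. Suppose that, for all large $t$ and all $T\ge1$,
\[
a_t^2\le e_t-e_{t+1}+\zeta_t(\lambda_t+\lambda_{t+1}),\qquad
|e_t|\le C\lambda_t^p,\qquad
\sum_{t=1}^T\lambda_t\le C\Big(1+\sum_{t=1}^Ta_t\Big).
\]
Then $\sum_t\lambda_t<\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose compact convex sets $\cK_i\subseteq\cX_i$ containing all the $x_i^t$. By~\eqref{eq:pyth} for one fixed value of $M_i$, we have $\|v_i^t\|\le C\|d_i^t\|\le C\diam\cK_i$. So $\hat x_i^t$ lies in the compact convex set
\[
\hat\cK_i=\cK_i+\{v\in\cC_i:\|v\|\le C\diam\cK_i\}\subseteq\cY_i .
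\]
Thus Lemma~\ref{lem:est} applies, and $\lambda_t$ and $E_t$ are bounded. Let $\Lambda>0$ be a Lipschitz constant of every $M_i$ on $\cK\times\hat\cK_i\times\hat\cK_i$, for the operator norm and the maximum of the distances in the three arguments. Put $a_t=\|d^t-v^t\|$.

For the first three conclusions it suffices to prove that $\sum_t\lambda_t<\infty$. Indeed, the sequence then has finite length, and $\sum_t\res(x^t)<\infty$ by Lemma~\ref{lem:est}(a). Hence the limit is critical, and $T\min_{t\le T}\res(x^t)\le2\sum_{t>T/2}\res(x^t)\to0$.

We also note that~\eqref{eq:C3} implies that $E_t$ converges, because $E_t$ is bounded below and $E_{t+1}\le E_t+L\|v^t\|^2$.

\smallskip\noindent\emph{Step 1: the energy controls $a_t$.}
Fix $t\ge1$. Taylor's formula gives $\cD_i^{t-1}(x_i^{t-1},x_i^t)=\frac12\|d_i^t\|^2_{M_i'}$ and $\cD_i^t(x_i^t,\hat x_i^t)=\frac12\|v_i^t\|^2_{M_i''}$, where
\begin{align*}
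M_i'&=2\int_0^1(1-\tau)\,M_i\big(x^{(t-1,i)},\,x_i^t-\tau d_i^t,\,\hat x_i^{t-1}\big)\,d\tau,\\
M_i''&=2\int_0^1(1-\tau)\,M_i\big(x^{(t,i)},\,\hat x_i^t-\tau v_i^t,\,\hat x_i^{t}\big)\,d\tau .
\end{align*}
Combining~\eqref{eq:basic}, \eqref{eq:gap}, and~\eqref{eq:pyth} with $M=M_i'$, we get
\begin{equation}\label{eq:diss0}
E_t-E_{t+1}\ge\frac\mu2a_t^2+B_t-\frac12\sum_i\big\langle(M_i''-M_i')v_i^t,v_i^t\big\rangle .
\end{equation}
The arguments of $M_i$ in the first integral are within $\lambda_t$ of $(x^t,x_i^t,x_i^t)$. Those in the second are within $\lambda_{t+1}$ of the same point. Hence $\|M_i''-M_i'\|\le\Lambda(\lambda_t+\lambda_{t+1})$, and
\begin{equation}\label{eq:diss}
E_t-E_{t+1}\ge\frac\mu2a_t^2+B_t-\frac\Lambda2(\lambda_t+\lambda_{t+1})\|v^t\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: the $a_t$ control the length.}
The closed convex cone $\cC=\prod_i\cC_i$ is pointed, so its dual cone has an interior point. After scaling, this gives a vector $u$ with $\|v\|\le\langle u,v\rangle$ for all $v\in\cC$. Since $v^t\in\cC$,
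\[
\sum_{t=1}^T\|v^t\|\le\langle u,x^T-x^0\rangle-\sum_{t=1}^T\langle u,d^t-v^t\rangle\le\|u\|\Big(\diam\cK+\sum_{t=1}^Ta_t\Big).
\]
With $\|d^t\|\le a_t+\|v^t\|$, this yields
\begin{equation}\label{eq:transfer}
\sum_{t=1}^T\lambda_t\le\|v^0\|+2\|u\|\diam\cK+(2\|u\|+1)\sum_{t=1}^Ta_t .
\end{equation}

\smallskip\noindent\emph{Step 3: Case~(i).}
Condition~\eqref{eq:C3} holds, so $E_t$ has a limit $E_*$. Take $e_t=2(E_t-E_*)/\mu$ and $\zeta_t=\Lambda\delta_t^2/\mu$. The three hypotheses of Lemma~\ref{lem:length} follow from~\eqref{eq:diss} with $B_t\ge0$, from Lemma~\ref{lem:est}(b), and from~\eqref{eq:transfer}. Hence $\sum_t\lambda_t<\infty$.

\smallskip\noindent\emph{Step 4: Case~(ii).}
We claim that $\langle(M_i''-M_i')v_i^t,v_i^t\rangle\le0$ for each $i$. If $\kappa_i$ is quadratic, then $M_i''=M_i'$. Otherwise both matrices are diagonal. Consider an entry $k$ with $(v_i^t)_k\ne0$, so that $(v_i^t)_k>0$ and $(d_i^t)_k>0$. Then $(M_i')_{kk}$ is an average of $\kappa_{ik}''$ to the left of $(x_i^t)_k$, and $(M_i'')_{kk}$ is an average to the right of it. Since $\kappa_{ik}''$ is nonincreasing, the claim follows.

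By~\eqref{eq:diss0},
\begin{equation}\label{eq:mono}
E_t-E_{t+1}\ge\frac\mu2a_t^2 .
\end{equation}
So $E_t$ converges, and we conclude as in Step~3 with $\zeta_t=0$.

\smallskip\noindent\emph{Step 5: Case~(iii).}
By compactness there is $\sigma\in(0,\mu]$ such that $\langle\nabla_{ii}^2f(x)v,v\rangle\ge\sigma\|v\|^2$ for all $i$, $x\in\hat\cK$ and $v\in\cC_i$. Hence $B_t\ge\frac\sigma2\|v^t\|^2$. Define
\begin{equation}\label{eq:delta}
\bar\delta=\frac{\sigma}{16\Lambda},
\end{equation}
and put $w_t=a_t+\|v^t\|$. Then $\|d^t\|\le w_t$ and $\lambda_t\le w_{t-1}+w_t$. For large $t$ we have $\|v^t\|^2\le\bar\delta w_t$, and~\eqref{eq:diss} gives
\[
E_t-E_{t+1}\ge\frac\sigma4w_t^2-\frac{\sigma}{32}(w_{t-1}+2w_t+w_{t+1})w_t
\ge\frac\sigma{64}\big(10w_t^2-w_{t-1}^2-w_{t+1}^2\big).
\]
Therefore, for large $T$ and all $T'\ge T$,
\[
\sum_{t=T}^{T'}w_t^2\le\frac8\sigma(E_T-E_{T'+1})+\frac18\big(w_{T-1}^2+w_{T'+1}^2\big).
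\]
The right-hand side is bounded, so $R_T=\sum_{t\ge T}w_t^2$ is finite. In particular \eqref{eq:C3} holds, and $E_t$ has a limit $E_*$.

Let $T'\to\infty$, apply Lemma~\ref{lem:est}(b), and write $\theta=1/p$. Both $\lambda_T^2/2$ and $w_{T-1}^2$ are at most $R_{T-1}-R_{T+1}$, which tends to $0$. Hence $R_T\le C(R_{T-1}-R_{T+1})^{p/2}$, and so
\[
R_{T+1}^{2\theta}\le C(R_{T-1}-R_{T+1})\qquad\text{for all large }T .
\]
We solve this recursion as in~\cite{AB}. We may assume that all $R_T$ are positive. If $\theta=1/2$, then $R_{T+1}\le\frac{C}{1+C}R_{T-1}$, so $w_t$ decays geometrically.

If $\theta>1/2$, let $b=2\theta-1\in(0,1)$. The difference $R_{T+1}^{-b}-R_{T-1}^{-b}$ is at least $bR_{T-1}^{-2\theta}(R_{T-1}-R_{T+1})\ge b/(4C)$ when $R_{T+1}\ge R_{T-1}/2$. Otherwise it is at least $(2^b-1)R_1^{-b}$. Hence $R_T=O(T^{-1/b})$. The Cauchy--Schwarz inequality on the intervals $[2^kT,2^{k+1}T)$ gives
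\[
\sum_{t\ge T}w_t\le\sum_{k\ge0}\big(2^kT\,R_{2^kT}\big)^{1/2}=O\big(T^{-(1-\theta)/(2\theta-1)}\big).
\]
In both cases $\sum_t\lambda_t<\infty$ and $\|d^t\|^2\le R_t=o(1/t)$. Now that $x^t\to x^*$ is known, Lemma~\ref{lem:est}(b) lets us repeat the argument with any exponent $\theta$ at $x^*$. Since $\|x^T-x^*\|\le\sum_{t>T}w_t$, this proves~\eqref{eq:rates}.
\end{proof}

\paragraph{Nonconvex blocks and arbitrary mappings.}
The next theorem assumes neither multi-convexity nor (H3). We use Condition~(C4) of~\cite{HLG} in the following form:
\begin{equation}\tag{C4}\label{eq:C4}
d^t\to0\ \text{ along every subsequence along which }\ K_t\to0 .
\end{equation}

\begin{theorem}\label{thm:general}
Let $\{x^t\}$ be generated by Algorithm~\ref{alg:bmme}, with $v^t\to0$. Assume~\eqref{eq:C4} and one of the following:
\begin{itemize}
\item[\rm(a)] $\sum_t\Gamma_t<\infty$;
\item[\rm(b)] $\{x^t\}$ is bounded and the set of critical values has empty interior.
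\end{itemize}
Then $f(x^t)$ converges, $d^t\to0$, and every limit point is critical.

If $\{x^t\}$ is bounded, the majorizers are regular and the {\L}ojasiewicz property holds, then \eqref{eq:C4} and {\rm(b)} are automatic. If in addition $\|v^t\|\le\delta_t$ with $\delta_t$ nonincreasing and summable, then $\{x^t\}$ has finite length.
\end{theorem}

Condition~(C2) of~\cite{HLG} reads $\cD_i^t(x_i^t,\hat x_i^t)\le C_i\|v_i^t\|^2$. Together with multi-convexity and~\eqref{eq:C3}, it implies (a) through~\eqref{eq:gap}. So Theorem~\ref{thm:general} recovers the subsequential convergence proved there. The condition on critical values in (b) is borrowed from stochastic approximation~\cite[Section~6]{Benaim}. The last assertion is the analogue for BMMe of the perturbation results in~\cite{HT,Sun,Qiu}, and is included for comparison. It needs $q>2$ in~\eqref{eq:rule}, whereas Theorem~\ref{thm:main}(i) needs $q>1$.

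\paragraph{Iteration complexity.}
The following two bounds do not use the {\L}ojasiewicz property. Let $f_*=\inf_\cX f$. In the setting of Lemma~\ref{lem:est}, summing~\eqref{eq:basic} gives $\frac\mu2\sum_{t=1}^T\|d^t\|^2\le f(x^0)-f_*+L\sum_{t<T}\|v^t\|^2$. Since $\res(x^t)^2\le8sL^2(\|d^t\|^2+\|v^{t-1}\|^2)$ and $\mu\le L$,
\[
\min_{1\le t\le T}\res(x^t)^2\le\frac{8sL^2}{\mu T}\Big(2\big(f(x^0)-f_*\big)+3L\sum_{t<T}\|v^t\|^2\Big).
\]
Under~\eqref{eq:C3}, BMMe thus reaches $\res(x^t)\le\eta$ in $O(\eta^{-2})$ iterations, without multi-convexity. In Case~(ii) the same order holds uniformly over all parameters in $[0,1]$. Indeed, \eqref{eq:transfer}, \eqref{eq:mono} and the Cauchy--Schwarz inequality give
\[
\min_{1\le t\le T}\res(x^t)\le2L\sqrt s\left(\frac{\|v^0\|+2\|u\|\diam\cK}{T}+(2\|u\|+1)\sqrt{\frac{2(E_1-f_*)}{\mu T}}\right).
\]

\section{Application to $\beta$-NMF}\label{sec:nmf}
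In this section $X$ has no zero row and no zero column. If $\beta\le0$, we assume that $X>0$, so that $D_\beta$ is finite. The sets $\cY_i$ are the open positive orthants.

\subsection{Majorizer of the $\beta$-divergence}
Let $\beta_+=\max(\beta-1,0)$, $\beta_-=\max(2-\beta,0)$ and $\gamma=1/(\beta_++\beta_-)\in(0,1]$. Note that $\gamma=1$ for $\beta\in[1,2]$. For every real $\beta$, F\'evotte and Idier~\cite[Theorem~1]{FI} construct a separable majorizer $G(H,\tilde H)$ of $H\mapsto D_\beta(X,WH)$, with
\begin{equation}\label{eq:FI}
\frac{\partial G}{\partial H_{kj}}=A^+_{kj}\Big(\frac{H_{kj}}{\tilde H_{kj}}\Big)^{\beta_+}-A^-_{kj}\Big(\frac{H_{kj}}{\tilde H_{kj}}\Big)^{-\beta_-},
\end{equation}
where $A^+_{kj}=\sum_iW_{ik}(W\tilde H)_{ij}^{\beta-1}$ and $A^-_{kj}=\sum_iW_{ik}X_{ij}(W\tilde H)_{ij}^{\beta-2}$. For $\beta\in[1,2]$ this is the Jensen majorizer used in~\cite{HLG}. Its minimizer over $H\ge\varepsilon$ is
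\begin{equation}\label{eq:MU}
\mathrm{MU}(X,W,\tilde H)_{kj}=\max\big\{\varepsilon,\ \tilde H_{kj}\,(A^-_{kj}/A^+_{kj})^\gamma\big\}.
\end{equation}
The majorizer for $W$ is obtained by transposition.

\subsection{Convergence of the multiplicative updates with extrapolation}
The block Hessians of $D_\beta$ are singular when the fixed factor has rank less than $r$. For $\beta\in[1,2]$ they are nevertheless positive in every nonzero nonnegative direction, and MUe extrapolates only in such directions. This places MUe in Case~(iii).

\begin{theorem}\label{thm:nmf}
Let $x^t=(W^t,H^t)$ be generated by MUe~\eqref{eq:MUe} from any feasible initial points.
\begin{itemize}
\item[\rm(a)] Let $\beta\in[1,2]$. There is $\bar\delta>0$, depending only on $(X,r,\beta,\varepsilon)$, with the following property. If $\alpha_W^t,\alpha_H^t\in[0,1]$ and $\limsup_t\|v^t\|<\bar\delta$, then $\{x^t\}$ has finite length and converges to a KKT point of~\eqref{eq:nmf} at the rate~\eqref{eq:rates}.
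\item[\rm(b)] For $\beta\in[1,2]$, the conclusion of {\rm(a)} holds under rule~\eqref{eq:rule} for all $c>0$ and $q>0$. If $q\le1$, then $\alpha_W^t=\alpha_H^t=\alpha^t_{\rm Nes}$ for all large $t$.
\item[\rm(c)] Let $\beta$ be any real number, and use rule~\eqref{eq:rule} with $q>0$. Then $\{x^t\}$ is bounded and all its limit points are KKT points. If $q>2$, the sequence converges.
\end{itemize}
\end{theorem}

\begin{remark}[The safeguard]
The threshold $\bar\delta$ given by the proof is very small when $\varepsilon$ is small. Rule~\eqref{eq:rule} avoids having to know it. By~(b), with $0<q\le1$ the safeguard acts only finitely many times. Part~(a) also shows that MUe with parameters in $[0,1]$ and no safeguard converges if and only if its extrapolation steps tend to zero.
\end{remark}

\section{Counterexamples}\label{sec:ex}

\subsection{Parameters larger than one}
\begin{proposition}\label{prop:sharp}
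For every $\bar\alpha>1$ there are a convex quadratic $f$ on a box in $\R^4$, with four scalar blocks and $\nabla_{ii}^2f>0$, and parameters $\alpha_i^t\in[0,\bar\alpha]$, with the following property. BMMe with the fixed kernels $\frac12y^2$ and $\cP_i=[\cdot]_+$, started from a suitable $x^{-1}=x^0$, satisfies $\|v^t\|\le1/t$ for all $t\ge1$ and does not converge.
\end{proposition}

This example satisfies all hypotheses of the main theorem of~\cite{HLG}. It also satisfies those of all three cases of Theorem~\ref{thm:main}, except $\alpha_i^t\le1$. Finally, it shows that the last assertion of Theorem~\ref{thm:general} fails for $\delta_t=1/t$.

\subsection{Cones that are not pointed}
Take one block $\cX=\mathbb C\cong\R^2$, $f=0$, $G(y,z)=\frac12|y-z|^2$ and $\cP(d)=\cos(|d|)e^{\mathrm i|d|}d$. Then $\langle\cP(d),d-\cP(d)\rangle=0$, so Definition~\ref{def:onesided} holds with $\cC=\mathbb C$, except for pointedness.

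Let $d^0=1$, $h_t=1/(t+1)$ and $\alpha^t=1/((1+h_t)\cos h_t)$. We have $\alpha^t\le1$ because $(1+h)(1-h^2/2)\ge1$ on $[0,1]$. Since $d^{t+1}=v^t$, induction gives $d^t=h_te^{\mathrm i\phi_t}$ with $\phi_t=\sum_{\tau<t}h_\tau$. The increments of $x^t+\mathrm ie^{\mathrm i\phi_{t+1}}$ are $O(h_t^2)$, so this sequence converges. Hence $\{x^t\}$ is bounded, $|v^t|=1/(t+2)$, and the limit points fill a circle.

\section{Conclusion and further work}\label{sec:concl}
One-sided extrapolation makes BMMe converge with finite length for parameters up to and including $1$, and this range cannot be enlarged. The summability condition of~\cite{HLG} is unnecessary for fixed kernels. For $\beta$-NMF with $\beta\in[1,2]$, it can be replaced by a constant bound.

We have not proved that MUe with Nesterov's parameters and no safeguard converges from every starting point. By Theorem~\ref{thm:nmf}, it remains to exclude that $\limsup_t\|v^t\|\ge\bar\delta$. We also do not know whether Case~(i) holds for $q\le1$, or for blocks that are not convex along the cones.

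\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:est}}
(a) The bounds on $K_t$ follow from Taylor's formula. The bound on $\Gamma_t$ follows from~\eqref{eq:gap}, in which both terms are at most $\frac L2\|v^t\|^2$ in absolute value.

Let $g_i=\nabla_1G_i^t(x_i^{t+1},\hat x_i^t)$. By optimality, $-g_i\in N_{\cX_i}(x_i^{t+1})$. Since $\nabla f_i^t(\hat x_i^t)=\nabla_1G_i^t(\hat x_i^t,\hat x_i^t)$,
\[
\|\nabla_if(x^{t+1})-g_i\|\le\|\nabla_if(x^{t+1})-\nabla f_i^t(\hat x_i^t)\|+\|\nabla_1G_i^t(\hat x_i^t,\hat x_i^t)-g_i\|\le2L\lambda_{t+1}.
\]
This gives the bound on $\res(x^{t+1})$.

(b) Let $Z$ be the compact, possibly empty, set of critical points in $\cK$ at which $f=E_*$. Cover $Z$ by finitely many neighborhoods from the {\L}ojasiewicz property. Let $U$ be their union and $1/p$ the largest of their exponents, with $p=2$ if $Z$ is empty. Since $f$ is bounded on $\cK$, we have $|f-E_*|\le C\res^p$ on $U\cap\cK$. If $x^t\in U$, then (a) and the boundedness of $\lambda_t$ give
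\[
|E_t-E_*|\le|f(x^t)-E_*|+K_t\le C\lambda_t^p .
\]

Suppose that $\lambda_t\to0$ along a subsequence with $x^t\notin U$. Along it, $\res(x^t)\to0$ and $f(x^t)=E_t-K_t\to E_*$. Its limit points then lie in $Z\setminus U$, which is empty. This is impossible, so $\lambda_t$ is bounded away from $0$ over the large $t$ with $x^t\notin U$. For these $t$ the inequality holds because $E_t$ is bounded.

If $x^t$ converges to a critical point $x^*$, then $E_*=f(x^*)$, and we may take for $U$ a single neighborhood of $x^*$. \qed

\subsection{Proof of Lemma~\ref{lem:length}}
We apply the Cauchy--Schwarz inequality on dyadic intervals, a familiar device in {\L}ojasiewicz--Simon arguments; see, e.g.,~\cite{FS}. We place the endpoints at the indices where $\lambda_t$ is smallest.

Let $I_k=\{2^k,\ldots,2^{k+1}-1\}$ and $b_k=\sum_{t\in I_k\cup I_{k+1}}\lambda_t$. Let $\tau_k$ minimize $\lambda_t$ over $I_k$. Then $\lambda_{\tau_k}$ and $\lambda_{\tau_{k+1}}$ are at most $2^{-k}b_k$. For large $k$, the first two hypotheses give
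\[
\sum_{\tau_k\le t<\tau_{k+1}}a_t^2\le|e_{\tau_k}|+|e_{\tau_{k+1}}|+2\zeta_{2^k}b_k\le2C(2^{-k}b_k)^p+2\zeta_{2^k}b_k .
\]
Put $A_k=\sum_{\tau_k\le t<\tau_{k+1}}a_t$. This sum has fewer than $2^{k+2}$ terms. The Cauchy--Schwarz inequality and $b_k^p\le b_k+b_k^2$ give
\[
A_k^2\le\omega_k(b_k+b_k^2),\qquad\text{where }\omega_k=8C\,2^{-k(p-1)}+8\cdot2^k\zeta_{2^k}.
\]
We have $\sum_k\omega_k<\infty$, by $p>1$ and Cauchy's condensation test. Let $\eta=1/(12C)$, and choose $k_0$ such that the last display and $\omega_k\le\eta^2$ hold for $k\ge k_0$. For these $k$,
\[
A_k\le\sqrt{\omega_kb_k}+\sqrt{\omega_k}\,b_k\le\frac{\omega_k}{4\eta}+2\eta b_k .
\]

Let $S_N=\sum_{1\le t<2^N}\lambda_t$. We have $\tau_N\ge2^N$ and $\sum_{k<N}b_k\le2S_{N+1}$. For $N>k_0$, the third hypothesis therefore gives
\[
S_N\le C\Big(1+\sum_{t<\tau_{k_0}}a_t+\sum_{k=k_0}^{N-1}A_k\Big)\le C'+4C\eta S_{N+1}=C'+\tfrac13S_{N+1},
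\]
with $C'$ independent of $N$. Iterating, $S_N\le\frac32C'+3^{-j}S_{N+j}$ for every $j$. Since $\lambda_t$ is bounded, $S_{N+j}=O(2^{N+j})$. Letting $j\to\infty$ gives $S_N\le\frac32C'$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
We first show, as in~\cite{HLG}, that if $x^t\to x^*$ and $K_{t+1}\to0$ along a subsequence, then $x^*$ is critical. By~\eqref{eq:C4} and $v^t\to0$, the points $x^{t+1}$, $x^{(t,i)}$ and $\hat x^t$ tend to $x^*$ along this subsequence. Pass to the limit in $G_i^t(x_i^{t+1},\hat x_i^t)\le G_i^t(y,\hat x_i^t)$, for $y\in\cX_i$. We find that $x_i^*$ minimizes $G_i^{(x^*)}(\cdot,x_i^*)$ over $\cX_i$. The gradient of this function at $x_i^*$ is $\nabla_if(x^*)$, so $x^*$ is critical.

It now suffices to prove that $\Gamma_t\to0$ and that $f(x^t)$ converges, since~\eqref{eq:basic} then gives $K_t\to0$. Under~(a), the sequence $f(x^t)+\sum_{\tau\ge t}\Gamma_\tau$ is nonincreasing and bounded below, and both claims follow.

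Assume~(b). Along any subsequence on which $(x^t,x^{t+1})$ converges, continuity and $v^t\to0$ give $G_i^t(x_i^t,\hat x_i^t)-G_i^t(x_i^t,x_i^t)\to0$. By boundedness, $\Gamma_t\to0$. Suppose that $\liminf f(x^t)<\ell<\limsup f(x^t)$. Then $f(x^t)\le\ell<f(x^{t+1})$ for infinitely many $t$. For these $t$, \eqref{eq:basic} gives
\[
K_{t+1}\le\Gamma_t\quad\text{and}\quad0\le\ell-f(x^t)\le\Gamma_t .
\]
Any limit point of these $x^t$ is thus critical, with value $\ell$. Since $\ell$ ranges over an open interval, this contradicts~(b). So $f(x^t)$ converges.

For the last two assertions, choose compact convex sets $\cK_i\subseteq\cX_i$ containing the iterates. Since $v^t\to0$, the set $\cK_i\cup\{\hat x_i^t:t\ge0\}$ is a compact subset of $\cY_i$. So is its convex hull $\hat\cK_i$. Lemma~\ref{lem:est}(a) then gives~\eqref{eq:C4}, and (b) holds because the critical values are countable.

If moreover $\|v^t\|\le\delta_t$ with $\delta_t$ nonincreasing and summable, then $E_t$ has a limit $E_*$, and
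\[
E_t-E_{t+1}\ge K_t-\Gamma_t\ge\frac\mu2\|d^t\|^2-L\delta_t\lambda_{t+1}.
\]
Apply Lemma~\ref{lem:length} with $a_t=\|d^t\|$, $e_t=2(E_t-E_*)/\mu$ and $\zeta_t=2L\delta_t/\mu$. Its second hypothesis is Lemma~\ref{lem:est}(b), and its third follows from $\lambda_t\le a_t+\delta_{t-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:nmf}}
We check the hypotheses for the block $H$. The block $W$ is symmetric.

\paragraph{{\L}ojasiewicz property, regularity and one-sidedness.}
The objective is analytic on $\cY$ and $\cX$ is a polyhedron, so the {\L}ojasiewicz property holds. Since $X$ has no zero column, $A^+$ and $A^-$ are entrywise positive. By~\eqref{eq:FI} and $\beta_++\beta_->0$, the Hessian of the majorizer is diagonal with positive analytic diagonal entries. Hence the majorizers are regular and $[\cdot]_+$ is one-sided.

\paragraph{Boundedness.}
Let $R=\max\{\varepsilon,\sum_{i,j}X_{ij}/\varepsilon\}$. Divide the $i$th term of $A^-_{kj}$ by the $i$th term of $A^+_{kj}$, as in~\cite{HLG}. For $W\ge\varepsilon$, this gives
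\[
\tilde H_{kj}\frac{A^-_{kj}}{A^+_{kj}}\le\sum_i\frac{\tilde H_{kj}X_{ij}}{(W\tilde H)_{ij}}\le\sum_i\frac{X_{ij}}{W_{ik}}\le R .
\]
Since $\hat H^t\ge\varepsilon$, it follows that
\[
H^{t+1}_{kj}\le(\hat H^t_{kj})^{1-\gamma}R^\gamma\le(1-\gamma)\big(H_{kj}^t+\|v^t\|\big)+\gamma R .
\]
So the iterates are bounded whenever $v^t$ is bounded. Part~(c) now follows from Theorem~\ref{thm:general}. For $\beta\in[1,2]$, all entries of $x^t$ lie in $[\varepsilon,R]$ for $t\ge1$, whatever the parameters.

\paragraph{Strict copositivity for $\beta\in[1,2]$.}
With $Y=WH$, the second derivative of $H\mapsto D_\beta(X,WH)$ in a direction $V$ is
\[
\sum_{i,j}Y_{ij}^{\beta-3}\big((\beta-1)Y_{ij}+(2-\beta)X_{ij}\big)(WV)_{ij}^2 .
\]
All terms are nonnegative. Let $V\ge0$ have a nonzero column $j$, and choose $i$ with $X_{ij}>0$. Since $W>0$, the term $(i,j)$ is positive.

Apply Theorem~\ref{thm:main}(iii) to the sequence started at $(x^1,x^2)$, with $\cK$ the box with entries in $[\varepsilon,R]$. This proves~(a). Rule~\eqref{eq:rule} gives $v^t\to0$, so (a) applies to it. If $q\le1$, then $\|d^t\|=o(t^{-1/2})$ shows that the second term of the minimum in~\eqref{eq:rule} tends to $+\infty$. This proves~(b). \qed

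\subsection{Proof of Proposition~\ref{prop:sharp}}
We construct a bounded sequence on $\R^4$. It is then also a BMMe sequence on any box that contains it. Put
\[
z=\sqrt{\bar\alpha},\qquad\nu=(1-1/z)^2,\qquad\rho=1-\nu,\qquad\eta=\rho/(2z).
\]
We use the linear coordinates
\[
P=x_1-x_2,\quad Q=x_3-x_4,\quad S=x_1+x_2+x_3+x_4,\quad J=\rho(x_1+x_2)-(x_3+x_4),
\]
and take $f=\frac\nu4(P^2+Q^2+S^2)$. Since $\nabla_{ii}^2f=\nu<1$, the kernel $\frac12y^2$ gives a majorizer.

\paragraph{The iteration.}
Each update is $x_i^{t+1}=\hat x_i^t-\nabla f_i^t(\hat x_i^t)$. The function $f$ has no term in $x_1x_2$ or $x_3x_4$. The value of $S$ after the first two updates is therefore $\tilde S^t=\rho(S^t+v_1^t+v_2^t)$, and
\begin{align*}
d_{1,2}^{t+1}&=\rho v_{1,2}^t-\tfrac\nu2(S^t\pm P^t),& P^{t+1}&=\rho(P^t+v_1^t-v_2^t),\\
d_{3,4}^{t+1}&=\rho v_{3,4}^t-\tfrac\nu2(\tilde S^t\pm Q^t),& Q^{t+1}&=\rho(Q^t+v_3^t-v_4^t),\\
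S^{t+1}&=\rho(\tilde S^t+v_3^t+v_4^t),& J^{t+1}&=J^t+\rho(v_1^t+v_2^t-v_3^t-v_4^t).
\end{align*}
We may choose any $v_i^t$ with $0\le v_i^t\le\bar\alpha[d_i^t]_+$. Start at $x^{-1}=x^0=(1,-1,1,-1)$, and take $v^t=0$ for $t<1/\nu$. At each later time, at most one $v_i^t$ will be nonzero, and it will be at most $1/t$. The recursions then imply that $S^t,\tilde S^t\ge0$, and that $|P^t|$, $|Q^t|$, $S^t$ and $\tilde S^t$ are at most $C/t$, where $C$ depends only on $\rho$.

\paragraph{A round on the pair $(1,2)$.}
A round starts at a time $t_0\ge1/\nu$ with $P^{t_0}\ne0$. Take $v^t=0$ for $t_0\le t\le a$, where $a\ge t_0$ is the first time at which
\[
2S^a\le|P^a|\le\eta/a .
\]
This time exists because, without extrapolation, each iteration multiplies $P$ by $\rho$ and $S$ by $\rho^2$. Assume that $P^a<0$; otherwise exchange the roles of $x_1$ and $x_2$. Set
\[
v_1^t=\tfrac\nu4|P^a|\,z^{t-a-1}\qquad\text{for }a<t\le b,
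\]
where $b$ is the last time at which this value is at most $1/t$. Then $b\ge a+1$ and $v_1^b>1/(z(b+1))$. The next round starts at time $b+1$.

These steps are admissible. First, $d_1^{a+1}=\frac\nu2(|P^a|-S^a)\ge v_1^{a+1}$. Next, let $a<t<b$. Since $\rho^{2(t-a)}S^a+\rho^{t-a}P^a\le0$, we have
\[
S^t+P^t\le2\sum_{a<\tau<t}v_1^\tau\le\frac{2v_1^t}{z-1}.
\]
Hence $d_1^{t+1}\ge\big(\rho-\frac\nu{z-1}\big)v_1^t=v_1^t/z$, and so $v_1^{t+1}=zv_1^t\le\bar\alpha d_1^{t+1}$.

The round increases $J$ by an amount between $\rho/(z(b+1))$ and $z/(z-1)$. Since $t\rho^t$ is nonincreasing over the integers $t\ge1/\nu$, it ends with
\begin{equation}\label{eq:end}
|P^{b+1}|\ge\rho v_1^b-\rho^{b+1-a}\frac\eta a\ge\frac{2\eta}{b+1}-\frac{\eta}{b+1}=\frac\eta{b+1}.
\end{equation}

\paragraph{Consecutive rounds.}
Suppose that a round starts with $|P^{t_0}|\ge\eta/t_0$. After $j$ iterations without extrapolation, $S^t/|P^t|\le\rho^jC/\eta$ and $t|P^t|\le(1+j)\rho^jC$. So $a-t_0\le N$ for a constant $N$, and $|P^a|\ge\rho^N\eta/a$. The inequality $v_1^b\le1/a$ then gives $z^{b-a-1}\le4/(\nu\rho^N\eta)$. Thus the duration of the round is bounded by a constant.

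By~\eqref{eq:end}, this applies to every round but the first in a succession of rounds on the same pair. The harmonic series diverges, so such a succession raises $J$ above any given level after finitely many rounds.

\paragraph{Alternating the pairs.}
When $v_1=v_2=0$, the variables $(\tilde S,Q,d_3,d_4)$ obey the equations that $(S,P,d_1,d_2)$ obey when $v_3=v_4=0$. So rounds on the pair $(3,4)$ are defined in the same way, and they decrease $J$. During rounds on one pair, the difference of the other pair is multiplied by $\rho$ at each iteration and stays nonzero. We may therefore switch pairs after any round.

Perform rounds on $(1,2)$ until $J\ge1$, then on $(3,4)$ until $J\le-1$, and repeat. Then $|J^t|\le1+z/(z-1)$ and $J^t$ does not converge, while $P^t$, $Q^t$ and $S^t$ tend to $0$. Hence $\{x^t\}$ is bounded and does not converge. \qed

\end{document}
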